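# The Number of Well-Separated Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunn's separation index β compares the distances between points and the convex hulls of other clusters with the largest cluster diameter. He proved that a finite set has at most one k-partition with β > 1. We study the largest number N(k,b) of k-partitions with β ≥ b that a finite set can have, with no restriction on its size or dimension. This number is finite exactly when b > 1/√2. At b = 1 it is (Θ(log k))ᵏ. For fixed b strictly between 1/√2 and 1, its logarithm has order k log k. If m = 1/(2b² − 1) is an integer greater than 1, then N(k,b) = k^{(m−1+o(1))k} as k → ∞.

## 1. Introduction

In reference [1], Dunn attached two indices α and β to a k-partition of a finite set in an inner product space. The first measures distances between clusters, and the second replaces one of the two clusters by its convex hull. For either index, at most one k-partition can have a value above 1. Dunn remarked that the indices differ most significantly near this value. It is natural to ask what is left of uniqueness at and below it.

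For α nothing is left, since every partition of the vertices of a regular simplex has α = 1, unless all its members are single points. For β there is a second critical value, 1/√2. Above it, the number of partitions with β ≥ b is bounded independently of the size and dimension of the data (Theorem 2). We determine the growth of this number in k at b = 1, where the perfect matchings of a cube are extremal up to a factor exponential in k (Theorems 1 and 5). We also determine its exponent at b = √(3/4), √(4/6), √(5/8), …, where the regular simplex attains it (Theorems 1 and 6). Between these values the exponent is confined to an interval of length one. The main tool is a bound on the number of regular simplices that meet at non-acute angles (Theorem 3).

Counting the clusterings compatible with a separation property is in the spirit of the clustering complexity of Balcan, Blum and Vempala [2], which concerns lists that approximate every such clustering. The closest geometric work is that of Bressan, Cesa-Bianchi, Lattanzi and Paudice [3]. Their convex hull margin is a more general, cluster-by-cluster form of β. They bound the number of oracle queries needed to recover one clustering, for any positive margin, with exponential dependence on the dimension. We know of no earlier determination of the quantities considered here. Borrowed techniques are credited where they are used.

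## 2. Separation Indices and Isolated Sets

Let X be a finite subset of a real inner product space, with |X| > k ≥ 2. A k-partition P is an unordered family of k nonempty disjoint sets with union X. Write Co for convex hull, and put

$$D(P)=\max_{C\in P}\operatorname{diam}C,\qquad \beta(k,P)=\min_{C\in P}\operatorname{dist}(X-C,\operatorname{Co}C)\,/\,D(P).$$

For b > 0, let N(k,b) be the supremum, over all X in all dimensions, of the number of k-partitions with β(k,P) ≥ b. It is nonincreasing in b and equals 1 for b > 1 [1]. We parametrize the interval (1/√2, 1] by

$$b_m=\sqrt{\frac{m+1}{2m}},\qquad m\ge1\ \text{real}.$$

For an integer m, this is the distance from a vertex of a regular simplex with unit edges to the hull of m other vertices. Logarithms are natural unless a base is shown.

We begin with the examples.

**Theorem 1.**

i) N(k,b) = ∞ for b ≤ 1/√2.

ii) $N(k,b_m)\ge (k!)^{\lfloor m\rfloor-1}$.

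iii) $N(k,1)\ge(c\log k)^k$ for an absolute constant c > 0.

iv) For each b < 1 there is c(b) > 0 such that $N(k,b)\ge k^{c(b)k}$ for all large k.

*Proof.* Every k-partition of the vertices of a regular simplex has β > 1/√2, which gives i). For ii), we may assume r = ⌊m⌋ ≥ 2. Divide the rk vertices of a regular simplex into r groups of size k. There are $(k!)^{r-1}$ partitions whose members contain one vertex from each group, and each has $\beta=b_r\ge b_m$.

For iii) and iv), suppose that a set Z of 2p ≤ 2√k points carries a Δ-regular bipartite graph, with Δ ≥ 3. Suppose that all edges have length ℓ, and that each edge is at distance at least bℓ from every point of Z other than its ends. By the Egorychev–Falikman theorem [4], the graph has at least $\Delta^p p!/p^p\ge(\Delta/e)^p$ perfect matchings. Take ⌊k/p⌋ copies of Z and k − p⌊k/p⌋ single points, all far apart. Choosing a perfect matching in each copy gives a k-partition with β ≥ b. Hence

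$$N(k,b)\ge(\Delta/e)^{k-\sqrt k}.\tag{1}$$

The cube $\{0,1\}^d$ with d = ⌊½ log₂ k⌋ + 1 satisfies these conditions with b = 1 and Δ = d when k is large. This gives iii), the remaining values of k being covered by decreasing c.

For iv) we use a Gilbert–Varshamov argument. Fix an integer L with $L^{1-b^2}\ge4e$. Let r be the largest odd integer with $2^{Lr}\le\sqrt k$, and put d = Lr. For $y\in\mathbb F_2^d$ of weight r, call z a *rival* of y if z ∉ {0,y} and z has at most b²r ones outside the support of y. The number of rivals is at most

$$2^r\sum_{i\le b^2r}\binom di\le 2^rL^{b^2r}(1+1/L)^d\le(2eL^{b^2})^r=:B.$$

Choose an integer t with 2B ≤ 2ᵗ < 4B, and let Z be the kernel of a uniformly random binary t × d matrix. Call y *good* if it has weight r, lies in Z, and has no rival in Z. Distinct nonzero vectors have independent uniform images. A given y of weight r is therefore good with probability at least $2^{-t}(1-B2^{-t})\ge1/(8B)$. Since $\binom dr\ge L^r$, some Z has Δ ≥ 2ʳ/8 good vectors.

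Regard this Z as a subset of $\{0,1\}^d\subset\mathbb R^d$, and join x to x + y (mod 2) for each good y. The graph is Δ-regular, it is bipartite because r is odd, and its edges have length √r. Any third point of Z differs from x in more than b²r coordinates that are constant along the edge. Thus (1) applies, and it gives iv). (Q.E.D.)

For upper bounds it is convenient to fix the scale. Call a nonempty set C ⊂ X *m-isolated in X* if

$$\operatorname{diam}C\le1,\qquad \operatorname{dist}(x,\operatorname{Co}C)\ge b_m\quad\text{for all }x\in X-C.$$

If Y ⊂ X meets such a set C, then C ∩ Y is m-isolated in Y. Let N₀(k,m) be the supremum, over all finite sets, of the number of k-partitions into m-isolated sets.

The next lemma is a variant of the growth argument for enclosing balls of Bădoiu and Clarkson [5].

**Lemma 1.** If $\{x_1,\dots,x_t\}$ has diameter at most 1 and $\operatorname{dist}(x_{i+1},\operatorname{Co}\{x_1,\dots,x_i\})\ge b_m$ for 1 ≤ i < t, then t ≤ 2m.

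*Proof.* Assume t ≥ 2 and write b = bₘ. We construct probability measures νᵢ on $\{x_1,\dots,x_i\}$, starting with the point mass at x₁. Let zᵢ be the mean of νᵢ, let $V_i=\int\|y-z_i\|^2d\nu_i$, and put hᵢ = 1 − Vᵢ/b². For i < t,

$$1\ge\int\|x_{i+1}-y\|^2d\nu_i=\|x_{i+1}-z_i\|^2+V_i\ge b^2+V_i,$$

so that

$$1\ge h_i\ge 2-b^{-2}=\frac2{m+1}.\tag{2}$$

Put λ = hᵢ/2 and $\nu_{i+1}=(1-\lambda)\nu_i+\lambda\delta_{x_{i+1}}$. Then $V_{i+1}\ge(1-\lambda)V_i+\lambda(1-\lambda)b^2$, that is, $h_{i+1}\le h_i-h_i^2/4$. Since h₁ = 1, induction gives hᵢ ≤ 4/(i+3). Comparison with (2) at i = t − 1 gives t ≤ 2m. (Q.E.D.)

Given a nonempty family 𝓕 of partitions, say that two points lie in the same *𝓕-class* if no member of 𝓕 separates them. Restricting to one representative of each class keeps the partitions distinct and preserves the number of sets in each.

**Lemma 2.** Let 𝓕 be a family of partitions of X into m-isolated sets. Suppose that A ⊂ X has diameter at most 1 and meets at most R sets of each partition in 𝓕, where R ≥ 1. Then A meets at most $R^{2m-1}$ classes. In particular, a family of k-partitions into m-isolated sets has at most $k^{2m}$ classes.

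*Proof.* Let Y₀ contain one point of A from each class that A meets. If |Yᵢ| > 1, some member of 𝓕 splits Yᵢ. Let $Y_{i+1}$ be the largest piece and choose $x_{i+1}\in Y_i-Y_{i+1}$. Then $|Y_{i+1}|\ge|Y_i|/R$ and $\operatorname{dist}(x_{i+1},\operatorname{Co}Y_{i+1})\ge b_m$.

The process ends with a single point, $Y_t=\{x_{t+1}\}$. Lemma 1 applies to $x_{t+1},\dots,x_1$, so t + 1 ≤ 2m and $|Y_0|\le R^{2m-1}$. For the last assertion, take R = k and let A range over the sets of one partition. (Q.E.D.)

The branching in the next proof follows the pattern of the k-center algorithm of Bădoiu, Har-Peled and Indyk [6].

**Theorem 2.** For all k ≥ 2 and real m ≥ 1,

$$N_0(k,m)\le k^{2mk},\qquad N(k,b_m)\le4m\,k^{8m}N_0(k,m).\tag{3}$$

*Proof.* Form a tree whose nodes are k-tuples $(S_1,\dots,S_k)$ of subsets of X, starting from empty sets. If some point is at distance at least bₘ from Co Sᵢ for every nonempty Sᵢ, select one such point x. Create a child by adding x to Sᵢ, for each i such that the diameter stays at most 1. If there is no such point, call the node terminal. By Lemma 1 the depth is at most 2mk, so there are at most $k^{2mk}$ terminal nodes.

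Given a partition into m-isolated sets $C_1,\dots,C_k$, follow the branch along which Sᵢ ⊂ Cᵢ for all i. It ends at a terminal node. There every point is at distance less than bₘ from some Co Sᵢ, and hence belongs to Cᵢ. The node thus determines the partition, which proves the first inequality.

For the second, let P and Q be distinct k-partitions with β ≥ bₘ. As in [1], some member of P meets two members of Q, and therefore

$$D(P)\ge b_mD(Q).\tag{4}$$

All the values D(P)² thus lie within a factor 2 of each other. They can be covered by at most 4m intervals (θσ, σ], where θ = (2m+1)/(2m+2), since $\theta^{\lfloor4m\rfloor}\le e^{-3/4}<1/2$.

Consider the partitions belonging to one interval, and divide all distances by √σ. Since $\theta b_m^2=b_{2m}^2$, these partitions consist of 2m-isolated sets. By Lemma 2 they have at most $k^{4m}$ classes. Each D(P) is the diameter of a union of two classes, possibly equal, so D(P) takes at most $k^{8m}$ values in the interval. Finally, rescaling shows that at most N₀(k,m) partitions share one value of D(P). (Q.E.D.)

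Theorems 1 and 2 show that N(k,b) is finite exactly when b > 1/√2. They also show that log N(k,bₘ) lies between two absolute positive constant multiples of mk log k, for all k ≥ 2 and m ≥ 2. The same critical value governs computation.

**Corollary 1.** For rational data and rational m ≥ 1, all k-partitions with β ≥ bₘ can be listed in time $k^{2mk}$ times a polynomial in the input length. When the dimension is part of the input, it is NP-hard to distinguish sets with $\max_P\beta(3,P)>1/\sqrt2$ from sets with $\max_P\beta(3,P)\le2/3$.

*Proof.* Try each interpoint distance as the value of D(P), build the tree above, and test the partition given by each terminal node. Squared distances to hulls are convex quadratic programs, solvable exactly in polynomial time [7].

For hardness we use 3-colourability of graphs of maximum degree 4, which is NP-complete [8]. Add isolated vertices so that there are at least 81 vertices, and orient the edges. Give each vertex v its signed incidence vector, extended by 4 − deg v private coordinates equal to 1. These vectors have squared norm 4. Their inner products are −1 for adjacent vertices and 0 otherwise.

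A proper colouring with three nonempty classes has D² = 8. If C is a class, x ∉ C and y ∈ Co C, then y ≠ 0 and ⟨x|y⟩ ≤ 0, so ‖x − y‖² > 4. Hence β > 1/√2.

If no proper colouring exists, every 3-partition has D² = 10. Its largest member has t ≥ 27 points, and their centroid y satisfies ‖y‖² ≤ 4/t. Any outside point x has ⟨x|y⟩ ≥ −4/t. Thus ‖x − y‖² ≤ 4 + 12/t ≤ 40/9, and β ≤ 2/3. (Q.E.D.)

## 3. The Number of Isolated Sets

The exponent in (3) is not the true one. To find it we first count single isolated sets. In this section m is a positive integer, $\mu_T$ is the centroid of a finite set T, and

$$f_1(n)=n\log(en),\qquad f_m(n)=n^m\quad(m\ge2).$$

We need an estimate of a familiar kind for averaging with exponential weights; compare [9].

**Lemma 3.** Let Y be a set of n points in a finite-dimensional Euclidean space, and let g be a standard Gaussian vector. There is a continuous map z of the space into itself such that

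$$\mathbb E\|z(\mu+g)-\mu\|^2\le8\log(en/K)$$

whenever at least K ≥ 1 points of Y lie within distance 2 of μ.

*Proof.* Let z(ξ) be the average of the points y ∈ Y with weights proportional to exp(−‖ξ − y‖²/4). For ξ = μ + g these weights are proportional to

$$W_y=\exp\left(\tfrac12\langle g|y-\mu\rangle-\tfrac14\|y-\mu\|^2\right).$$

Jensen's inequality gives

$$\tfrac18\|z(\mu+g)-\mu\|^2\le\log\sum_yW_ye^{\|y-\mu\|^2/8}-\log\sum_yW_y .$$

Each term of the first sum has expectation 1, so its logarithm has expectation at most log n. In the second sum, keep K points within distance 2 of μ. By the inequality of arithmetic and geometric means, its logarithm has expectation at least log K − 1. (Q.E.D.)

**Theorem 3.** Let H be a family of (m+1)-point subsets of an n-point set Y, each with all mutual distances equal to 1. Suppose that

$$\langle x-\mu_T\,|\,x'-\mu_T\rangle\le0\tag{5}$$

whenever |T| = m and T ∪ {x}, T ∪ {x′} are distinct members of H. Then $|H|\le200(m+1)f_m(n)$.

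*Proof.* We work in the span of Y. Call the m-point subsets of members of H *faces*, and let $d_T$ be the number of members containing the face T. Write b = bₘ and a = b/(m+1). For S = T ∪ {x} in H, define the unit vector $u_{ST}=(\mu_T-x)/b$. Then $\mu_T-\mu_S=a\,u_{ST}$ and $\sum_{T\subset S}u_{ST}=0$. Consequently, for every point z,

$$\sum_{T\subset S}\langle\mu_T-z\,|\,u_{ST}\rangle=b.\tag{6}$$

Let φ be the standard Gaussian density, and put

$$\pi_T(\xi)=\varphi(\xi-\mu_T),\qquad w_S(\xi)=\min_{T\subset S}\pi_T(\xi).$$

By (5), the vectors $u_{ST}$ with a fixed T have nonpositive mutual inner products. Hence $\|\sum_{S\supset T}w_Su_{ST}\|\le\pi_T\sqrt{d_T}$. Take z = z(ξ) from Lemma 3, multiply (6) by $w_S$, and sum over S. This gives

$$b\sum_{S\in H}w_S(\xi)\le\sum_T\sqrt{d_T}\;\pi_T(\xi)\,\|\mu_T-z(\xi)\|.\tag{7}$$

We integrate (7) over ξ. Substituting $\xi=\mu_S+g$ and using Jensen's inequality, we find

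$$\int w_S\ge\mathbb E\exp\Big(-\frac{a^2}2-a\sum_{T\subset S}|\langle g|u_{ST}\rangle|\Big)\ge e^{-a^2/2-b}\ge e^{-9/8}.$$

Put $\varepsilon_T=\mathbb E\|z(\mu_T+g)-\mu_T\|^2$. Since $be^{-9/8}>1/5$ and $\sum_Td_T=(m+1)|H|$, the Cauchy–Schwarz inequality yields

$$\frac{|H|}5\le\sum_T\sqrt{d_T\varepsilon_T}\le\Big((m+1)|H|\sum_T\varepsilon_T\Big)^{1/2}.$$

Therefore

$$|H|\le25(m+1)\sum_T\varepsilon_T.\tag{8}$$

For x ∈ Y, let Kₓ be the number of points of Y within distance 1 of x. At most $K_x^{m-1}$ faces contain x. For each such face T, those Kₓ points lie within distance 2 of $\mu_T$. Lemma 3 now gives

$$\sum_T\varepsilon_T\le8\sum_{x\in Y}K_x^{m-1}\log(en/K_x)\le8f_m(n),$$

where for m ≥ 2 we used K log(en/K) ≤ n for 1 ≤ K ≤ n. With (8), this proves the theorem. (Q.E.D.)

For m = 1, Theorem 3 says that a graph on n points in any dimension has O(n log n) edges if its edges have equal length and adjacent edges never form an acute angle. Up to the constant, this extends the classical edge bound for subgraphs of the cube.

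The use of minimal generating sets in the next proof is akin to the slicing-dimension argument in [3]. Theorem 3 disposes of the case of equality and saves almost a full power of n.

**Theorem 4.** An n-point set has at most $A_mf_m(n)$ m-isolated subsets, where Aₘ = 200m + 201.

*Proof.* Say that a nonempty S ⊂ C *generates* the m-isolated set C if every m-isolated set containing S contains C. Choose a minimal generating set for each C. Different sets C receive different generating sets.

Let S be one of the chosen sets, with t = |S| ≥ 2, and let x ∈ S. By minimality, some m-isolated set contains S − {x} but not all of C. It cannot contain x, since S generates C. Hence $\|x-\mu_{S-\{x\}}\|\ge b_m$. Summing the squares over x gives

$$tb_m^2\le\Big(\frac t{t-1}\Big)^2\sum_{x\in S}\|x-\mu_S\|^2=\frac t{(t-1)^2}\sum_{\{x,y\}\subset S}\|x-y\|^2\le\frac{t^2}{2(t-1)}.$$

Thus t ≤ m + 1, and equality forces all distances in S to equal 1.

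Let H consist of the chosen sets of size m + 1. Suppose that T ∪ {x} and T ∪ {x′} are distinct members of H, generating C and C′. We cannot have both x′ ∈ C and x ∈ C′, since then C = C′. Say x′ ∉ C. The segment from $\mu_T$ to x lies in Co C, so its distance from x′ is at least $b_m=\|x'-\mu_T\|$. Its nearest point to x′ is therefore $\mu_T$, which gives (5).

Theorem 3 now bounds |H|. The remaining generating sets have at most m points, so there are at most $n^m\le f_m(n)$ of them. (Q.E.D.)

The order of this bound is exact. It is attained by the edges of a cube when m = 1, and by the m-point subsets of a regular simplex when m ≥ 2.

## 4. Isolated Sets and Well-Separated Partitions

We first treat the boundary case of Dunn's uniqueness theorem.

**Theorem 5.** There is an absolute constant c′ such that $N(k,1)\le(c'\log k)^k$.

*Proof.* By (4), all k-partitions of X with β ≥ 1 have the same D(P), which we scale to 1. Let Y be a set of representatives of their classes. Then |Y| ≤ k² by Lemma 2. Any two points of Y are separated by one of the partitions, so they are at distance at least 1.

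Fix a nonempty Z ⊂ Y. In a 1-isolated subset of Z, all mutual distances equal 1. Two distinct such subsets share at most one point. Otherwise a point belonging to only one of them would be at distance √3/2 from the midpoint of two common points.

In each 1-isolated C ⊂ Z with |C| ≥ 2, select ⌊|C|/2⌋ ≥ |C|/3 disjoint pairs. If {x,y} and {x,y′} are distinct selected pairs, they come from different sets. Hence y′ is at distance at least 1 = ‖y′ − x‖ from the segment joining x and y, and ⟨y − x|y′ − x⟩ ≤ 0. Theorem 3 with m = 1 gives

$$\sum_C|C|\le|Z|+1200\,|Z|\log(e|Z|),$$

where C ranges over all 1-isolated subsets of Z. Some point p(Z) therefore lies in at most 1 + 1200 log(ek²) of them.

A k-partition of Y into 1-isolated sets is specified by naming the set containing p(Y), deleting it, and repeating with the remaining points. There are k steps, each with at most 1 + 1200 log(ek²) choices. (Q.E.D.)

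For m ≥ 2, the $k^{2m}$ classes allowed by Lemma 2 are too many for Theorem 4 to give the right exponent. We divide the partitions into groups, each having only slightly more than k classes. The device is a random hitting set, as in the theory of ε-nets [10], used as a fingerprint in the manner of Kleitman and Winston [11].

**Theorem 6.** For each integer m ≥ 2 there is a constant cₘ such that, for all k ≥ 2,

$$N(k,b_m)\le\left(c_m\,k^{m-1}(\log k)^{4m^2}\right)^k.\tag{9}$$

*Proof.* By (3), it suffices to prove a bound of this form for N₀(k,m). Consider the k-partitions of a set X into m-isolated sets. Passing to representatives, we may assume $|X|\le k^{2m}$. By Theorem 4, X has at most $k^\gamma$ m-isolated subsets, where γ = 2m² + log₂ Aₘ. Put

$$s=\lceil k/\log k\rceil,\qquad R=\gamma(\log k)^2.$$

Fix one of the partitions P, and draw s of its members independently and uniformly. A set meeting more than R members of P is disjoint from all those drawn with probability less than $e^{-sR/k}\le k^{-\gamma}$. By the union bound, there is a list F(P) of s members of P with the following property:

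(∗) Every m-isolated set disjoint from all sets in F(P) meets at most R members of P.

Group together the partitions that receive the same list. The number of groups is at most $k^{\gamma s}\le e^{2\gamma k}$.

Let 𝓖 be a group with list F. Take P, Q ∈ 𝓖 and C ∈ Q. If C occurs in F, it is itself a member of P. If not, it is disjoint from the sets in F, since these are other members of Q, and (∗) applies. In both cases C meets at most R members of P.

Apply Lemma 2 to the family 𝓖 and to each member of a fixed Q ∈ 𝓖. It follows that there are at most $kR^{2m-1}$ 𝓖-classes. By Theorem 4, a set of representatives of these classes has at most

$$M=A_m\,k^mR^{m(2m-1)}$$

m-isolated subsets. A member of 𝓖 is determined by an unordered choice of k distinct such subsets. Consequently

$$|\mathcal G|\le M^k/k!\le\left(eA_m\,k^{m-1}R^{2m^2}\right)^k.$$

Multiplying by the number of groups gives (9). (Q.E.D.)

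**Corollary 2.** For every real m > 1,

$$\lfloor m\rfloor-1\le\liminf_{k\to\infty}\frac{\log N(k,b_m)}{k\log k}\le\limsup_{k\to\infty}\frac{\log N(k,b_m)}{k\log k}\le\lceil m\rceil-1,$$

and the lower limit is positive. For integer m, the limit exists and equals m − 1.

*Proof.* The lower bounds are parts ii) and iv) of Theorem 1. The upper bound follows from Theorem 6 and $N(k,b_m)\le N(k,b_{\lceil m\rceil})$. (Q.E.D.)

Uniqueness is thus lost in three stages as b decreases. The single partition permitted for b > 1 gives way to (Θ(log k))ᵏ partitions at b = 1, to $k^{\Theta(k)}$ for each fixed b in (1/√2, 1), and to arbitrarily many at b = 1/√2. We have not determined the exponent for nonintegral m, or whether a logarithmic factor is needed in (9).
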